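# Invariant Prediction under Bounded Shift: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng and Teng (2026) state that any estimate is close to the target predictors of many training domains, with a guarantee that improves as the Kullback–Leibler (KL) shift between the domains grows. We show that this main theorem is false as stated, in both its clean and its Massart-noisy form, so it has no proof at full strength. In our counterexamples every estimator fails, even one that knows the distributions. We then prove corrected statements. For clean data, three provisos make the claimed inequality hold with left-hand side zero, and none of them can simply be dropped. The proof is a few lines about null sets and uses neither Fano's nor Hoeffding's inequality. For noisy data, we give a sharp replacement bound, which increases with the shift.

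## 1 Introduction

Empirical Risk Minimization (ERM) is often competitive with methods built for domain generalization (Gulrajani and Lopez-Paz 2021), including Invariant Risk Minimization (Arjovsky et al. 2019). Zheng and Teng (2026), hereafter ZT, attribute this to large shift among the training domains. Their Theorem 1, and its noisy counterpart Theorem 2, bound the fraction of domains whose target an estimate misses. What does such a bound actually require?

ZT's argument combines Fano's lemma with Hoeffding's inequality. Short proofs of Fano's lemma are available (Gerchinovitz, Ménard, and Stoltz 2020), but substituting one would not help. The lemma bounds error from below, whereas the argument needs a bound from above. A different line of work explains the success of ERM through overlap of supports (Ahuja et al. 2021), and this turns out to be the relevant idea.

Our findings are as follows:

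- **The stated theorems are false.** One finite construction refutes both, for every estimator and every sample size (Proposition 1).
- **The clean theorem has a very short proof once corrected.** Suppose that the tolerance is positive, the training inputs cover the measure defining the distance, and the estimate fits one domain. Then it misses no target (Theorem 1).
- **The noisy theorem needs a different bound.** For ERM, we bound the fraction of missed targets by a multiple of the shift, with the best possible constant (Theorem 2).

We therefore do not prove ZT's statement in its printed generality. We disprove it and prove these corrections, without using any lemma of ZT.

## 2 Analytical Findings

### 2.1 Preliminaries

**Domains and risks**: The domains are distributions $P_1,\dots,P_E$ of a pair $(X,Y)$. Each has a target $s_i$ in a class $\mathcal H$ of measurable predictors. Write
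$$R_i(h)=P_i(h(X)\ne Y),\qquad \bar R(h)=\frac1E\sum_{i=1}^E R_i(h).$$
We say that $h$ *fits* $P_i$ if $R_i(h)=0$.

**Shift**: Logarithms are natural. We set $KL(P;Q)=\mathbb E_P\log(dP/dQ)$ if $P\ll Q$, and $KL(P;Q)=\infty$ otherwise.

**Missed targets**: Fix a probability measure $\mu$ on the inputs and a tolerance $\varepsilon\ge0$. Define
$$d(h,h')=\|h-h'\|_{L_1(\mu)},\qquad F(h)=\frac1E\sum_{i=1}^E\mathbf 1\{d(h,s_i)\ge\varepsilon\}.$$
As in ZT, $d$ is bounded on $\mathcal H$ by a constant $\beta$. We count repeated targets with multiplicity, as their proof does. Counting each only once would affect neither our upper bounds nor our counterexamples, whose targets are distinct.

**The claim**: Suppose that $KL(P_i;P_j)\le\alpha$ for all $i,j$, where
$$0<\alpha\le\log\frac{E-1}{2},\qquad\text{and put}\quad \sigma=\frac{\alpha+\log2}{\log(E-1)}.\tag{1}$$
This forces $E\ge4$ and $\sigma\le1$. ZT assert that, for any estimate $\hat s\in\mathcal H$, any small $\varepsilon\ge0$ and any $\delta\in(0,1)$,
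$$F(\hat s)\le B:=1-\sigma+\sqrt{\frac{\log(1/\delta)}{2E}}\tag{2}$$
with probability at least $1-\delta$. Their Theorem 1 is this claim when each $s_i$ fits $P_i$. Their Theorem 2 is the same claim for Bayes classifiers under Massart noise with margin $m\in(0,1)$, with $\alpha=2\beta m^2/(1-m^2)$. For such $m$, we write
$$\lambda=\log\frac{1+m}{1-m}.$$

### 2.2 Deductive Analysis

The choice $\varepsilon=0$ gives $F=1$ and already contradicts (2) when $B<1$. The following example shows that the failure persists for positive tolerance, for the best estimator, and when every pair of domains has shift exactly $\alpha$.

**Example 1.** An input $x=(c,z)$ consists of a color $c\in\{1,\dots,E\}$ and a string $z\in\{0,1\}^E$. Let $\mu$ be uniform, $s_i(c,z)=z_i$, and $\mathcal H=\{s_1,\dots,s_E\}$. Distinct targets are at distance $1/2$, so we take $\beta=1/2$.

Fix $t\ge0$. In domain $i$, the color is independent of $(z,Y)$, with weight $e^t$ on $i$ and weight $1$ on every other color. We consider two laws for $(z,Y)$.

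- *Clean family.* The label $Y$ is a fair bit and $z=(Y,\dots,Y)$. Thus $s_i$ fits $P_i$.
- *Noisy family.* The string $z$ is uniform. Given $z$, the binary label equals $z_i$ with probability $(1+m)/2$. Thus $P_i$ has Massart margin $m$ and Bayes classifier $s_i$.

For $i\ne j$, the divergence $KL(P_i;P_j)$ is $k(t)$ in the clean family and $k(t)+m\lambda/2$ in the noisy family, where
$$k(t)=\frac{t(e^t-1)}{e^t+E-1}.$$
A suitable $t$ makes it equal to any prescribed $\alpha>0$ in the clean family, and to $2\beta m^2/(1-m^2)$ in the noisy family. The noisy family also meets ZT's KL bound at $t=0$, where $\mu$ is the input distribution of every domain. The Appendix verifies these facts.

*The first finding* is that the color changes the shift without moving the targets. A ball of radius less than $1/4$ contains at most one target, whatever the shift.

*The second finding* locates the error in ZT's proof. That proof invokes Fano's lemma to say that the mean of the error indicators is *at least* $1-\sigma$. It then replaces this mean by $1-\sigma$ in Hoeffding's upper-tail bound, which requires the mean to be *at most* $1-\sigma$. The independence of the indicators, which share one estimate, is also not established.

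## 3 Theoretical Findings

We first state the obstruction and then the corrected theorems. All proofs are in the Appendix.

**Proposition 1.** *Assume (1). If $d(s_i,s_j)\ge2\varepsilon$ for all $i\ne j$, then every predictor $h$ satisfies*
$$F(h)\ge1-\frac1E>1-\sigma.\tag{3}$$
*In particular, in either family of Example 1, every estimator violates (2) with probability one whenever*
$$0\le\varepsilon\le\tfrac14\qquad\text{and}\qquad e^{-2E(\sigma-1/E)^2}<\delta<1.$$

**Remarks**: (a) This interval of $\delta$ is nonempty for every $E$ and $\alpha$ allowed by (1). Since $\sigma>\log2/\log(E-1)$, it contains any fixed $\delta\in(0,1)$ once $E$ is large. (b) For a single estimate and separated targets, the lower bound suggested by Fano's lemma thus follows from the triangle inequality alone.

The next two assumptions are ZT's data settings. The third is an addition.

**Assumption 1 (Clean domains).** For each $i$, the target $s_i\in\mathcal H$ fits $P_i$.

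**Assumption 2 (Massart domains).** Labels and predictors are $\{0,1\}$-valued. For some $m\in(0,1)$, each $\eta_i(x)=P_i(Y=1\mid X=x)$ satisfies $|2\eta_i(x)-1|\ge m$ for all $x$. The targets are $s_i=\mathbf 1\{\eta_i\ge1/2\}\in\mathcal H$.

**Assumption 3 (Coverage).** Every set of inputs that has probability zero in all training domains has $\mu$-measure zero.

**Remarks**: (a) Coverage holds if $\mu$ is the input distribution of a training domain, a mixture of these, or any distribution with a density relative to such a mixture. (b) ZT's statements do not relate $\mu$ to the domains.

**Theorem 1.** *Under Assumptions 1 and 3, let all $KL(P_i;P_j)$ be finite and let $\varepsilon>0$. Then every predictor $h$ satisfies*
$$F(h)=\mathbf 1\{d(h,s_1)\ge\varepsilon\}.\tag{4}$$
*If $\hat s$ fits at least one domain, then $F(\hat s)=0$. In particular, $\hat s$ satisfies (2) for every $\alpha$ allowed by (1) and every $\delta\in(0,1)$.*

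**Remarks**: (a) The proof shows that every target fits every domain. Hence the theorem covers every minimizer of $\bar R$ over $\mathcal H$, that is, ERM with unlimited data. It also covers every estimate with $\hat s(x)\in\{s_1(x),\dots,s_E(x)\}$ for all $x$, which is the class of estimates that ZT's proof starts from.

(b) Identity (4) settles the claim for all other estimates in this setting. If $B\ge1$, the claim is trivial. If $B<1$, it holds exactly when $\Pr[d(\hat s,s_1)<\varepsilon]\ge1-\delta$.

(c) None of the three provisos can be deleted. Without $\varepsilon>0$, we have $F=1$. Without coverage, the clean family of Example 1 is a counterexample, although all its hypotheses fit all domains. For the fitting condition, take the same domains, let $\mu$ be their average input distribution, and add $1-s_1$ to $\mathcal H$, with $\beta=1$. Then $F(1-s_1)=1$ for every $\varepsilon\le1$.

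No condition on the estimate rescues the noisy claim, since the noisy family of Example 1 satisfies coverage and defeats every estimator. The bound itself has to change.

**Theorem 2.** *Under Assumption 2, let $\alpha$ be any number with $KL(P_i;P_1)\le\alpha$ for all $i$. If $\bar R(\hat s)\le\bar R(s_1)+\xi$ with $\xi\ge0$, then*
$$\frac1E\sum_{i=1}^E P_i\big(\hat s(X)\ne s_i(X)\big)\le\frac1m\left[\Big(1-\frac1E\Big)\frac\alpha\lambda+\xi\right].\tag{5}$$
*If every domain has input distribution $\mu$, then for $\varepsilon>0$,*
$$F(\hat s)\le\frac1{m\varepsilon}\left[\Big(1-\frac1E\Big)\frac\alpha\lambda+\xi\right].\tag{6}$$

**Remarks**: (a) Every minimizer of $\bar R$ over $\mathcal H$ qualifies with $\xi=0$.

(b) Both bounds are attained by such a minimizer, for every $E\ge2$ and every $m$. Take the noisy family with $t=0$ and $\alpha=m\lambda/2$. By symmetry, $\hat s=s_1$ minimizes $\bar R$ over $\mathcal H$. With $\xi=0$, both sides of (5) equal $(1-1/E)/2$. At $\varepsilon=1/2$, both sides of (6) equal $1-1/E$.

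**Limitations of Theorems**: (a) Theorem 1 has stronger hypotheses than ZT's statement, and Theorem 2 has different hypotheses and a different conclusion. (b) Bound (6) is informative only when the shift is small relative to $m\lambda\varepsilon$. (c) Both theorems impose conditions on population risks. For finite classes, a standard union bound converts them into sample guarantees.

**Corollary 1.** *Let $\mathcal H$ be finite. Draw $n$ examples from each domain, all independently, and let $\hat s\in\mathcal H$ minimize the total number of mistakes. Put $L=\log(|\mathcal H|/\delta)$.*

1. *In the setting of Theorem 1, let $\tau=\min\{\bar R(h):h\in\mathcal H,\ F(h)=1\}$, with $\tau=1$ if this set is empty. Then $\tau>0$. If $nE\ge L/\tau$, then $F(\hat s)=0$, and hence (2) holds, with probability at least $1-\delta$.*
2. *In the setting of Theorem 2, its conclusions hold with $\xi=\sqrt{2L/(nE)}$, with probability at least $1-\delta$.*

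**Remarks**: (a) Part 1 recovers ZT's clean inequality for ERM and makes their assumption of sufficient data explicit. (b) For binary labels, with $\mu$ the average input distribution, $\bar R(h)=d(h,s_1)$. For $\varepsilon\le1$, it then suffices that $nE\ge L/\varepsilon$.

## 4 Numerical Validations

**Settings**: We evaluate the formulas for Example 1 at $E=101$, $\delta=0.05$ and $0<\varepsilon\le1/4$. The entries are rounded values of closed forms, and no simulation is involved.

| Family | $\alpha$ | $\sigma$ | Claimed upper bound $B$ | Smallest possible $F$ |
|---|---|---|---|---|
| Clean | $\log5$ | 0.500 | 0.622 | 0.990 |
| Clean | $\log50$ | 1.000 | 0.122 | 0.990 |
| Noisy, $m=0.5$ | $1/3$ | 0.223 | 0.899 | 0.990 |
| Noisy, $m=0.8$ | $16/9$ | 0.537 | 0.585 | 0.990 |

**Conclusion**: Every row satisfies ZT's hypotheses and violates (2). The violation grows with the shift.

## 5 Related Works

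**Learning under Support Overlap**: The principle behind Theorem 1 is known. Arjovsky et al. (2019) discuss it informally. The closest formal result we know is Theorem 3 of Ahuja et al. (2021), which shows for linear classification that ERM generalizes under joint support overlap and can fail when overlap is violated. Yang et al. (2026, Section 7.3) give a related contrast on countable input spaces. Our observation is that ZT's KL hypothesis already forces complete overlap among the training domains. Zheng (2026) notes that this hypothesis entails absolute continuity, but cites the bounds as valid. We know of no earlier refutation or alternative proof of them.

**Theoretical Bounds**: Our noisy family and its KL computation follow the construction in Lemma 7 of Massart and Nédélec (2006). That work also uses the margin inequality with which our proof of Theorem 2 ends. The exponential-moment step in that proof is an instance of stochastic mixability (van Erven et al. 2012), also called the central condition. Wu et al. (2022) combine conditions of this kind with KL change of measure in transfer learning. Theorem 2 is a short application of these ideas. The separation argument in Proposition 1 is standard in minimax theory, and part 1 of Corollary 1 is the Occam argument of Blumer et al. (1987).

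## 6 Conclusion

A bound on KL shift does not make arbitrary estimates accurate. For clean data, finite shift makes the targets agree on the training inputs, and this alone proves the corrected theorem. For noisy data, the targets can differ, and the sharp guarantee weakens as the shift grows. These results do not dispute ZT's experiments. Particular kinds of shift may well help learning, but inequality (2) cannot be the explanation.

## Appendix

### A.1 Lemmas

Proposition 1 and Theorem 1 need no lemma. Lemma 1 is used only in the proof of Theorem 2, and Lemma 2 only in part 2 of Corollary 1.

**Lemma 1 (Donsker and Varadhan 1975).** *If $g$ is bounded and measurable and $KL(P;Q)<\infty$, then $\mathbb E_Pg\le KL(P;Q)+\log\mathbb E_Qe^g$.*

**Lemma 2 (Hoeffding 1963).** *If $\bar W$ is the average of $N$ independent variables with values in $[-1,1]$, then $\Pr[\bar W\le\mathbb E\bar W-\xi]\le e^{-N\xi^2/2}$ for every $\xi>0$.*

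### A.2 Proofs

**Proof of Proposition 1.** If $d(h,s_i)<\varepsilon$ and $d(h,s_j)<\varepsilon$, then $d(s_i,s_j)<2\varepsilon$, so $i=j$. Hence $F(h)\ge1-1/E$. Since $2^E>E-1$,
$$\sigma>\frac{\log2}{\log(E-1)}>\frac1E,$$
which proves (3). In Example 1, the separation hypothesis holds for $\varepsilon\le1/4$. The condition on $\delta$ gives $\sqrt{\log(1/\delta)/(2E)}<\sigma-1/E$. Therefore $B<1-1/E\le F(h)$ for every $h$. ∎

**Proof of Theorem 1.** The divergences are finite in both directions, so all domains have the same null sets. A predictor that fits one domain therefore fits them all. Any two such predictors both equal $Y$ almost surely in every domain, so by coverage they agree $\mu$-almost everywhere.

Applied to $s_i$ and $s_1$, this gives $d(h,s_i)=d(h,s_1)$ for every $h$, which proves (4). Applied to $\hat s$ and $s_1$, it gives $d(\hat s,s_1)=0<\varepsilon$. Thus $F(\hat s)=0$, while (1) gives $B>0$. ∎

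**Proof of Theorem 2.** Fix $i$ and put
$$g=\mathbf 1\{s_1(X)\ne Y\}-\mathbf 1\{s_i(X)\ne Y\}.$$
Condition on $X=x$ under $P_1$. If $s_1(x)=s_i(x)$, then $g=0$. Otherwise $g=\pm1$, and $g=1$ has probability at most $(1-m)/2$ by Assumption 2. In that case,
$$\mathbb E_{P_1}[e^{\lambda g}\mid X=x]\le\frac{1-m}2e^\lambda+\frac{1+m}2e^{-\lambda}=1.$$
Thus $\mathbb E_{P_1}e^{\lambda g}\le1$, and Lemma 1 applied to $\lambda g$ gives
$$R_i(s_1)-R_i(s_i)=\mathbb E_{P_i}g\le\alpha/\lambda.$$
For $i=1$, the left-hand side is zero.

Departing from the Bayes classifier $s_i$ at $x$ raises the conditional error by $|2\eta_i(x)-1|\ge m$. Consequently,
$$
\begin{aligned}
\frac mE\sum_iP_i\big(\hat s(X)\ne s_i(X)\big)
&\le\frac1E\sum_i\big[R_i(\hat s)-R_i(s_i)\big]\\
&\le\xi+\frac1E\sum_i\big[R_i(s_1)-R_i(s_i)\big]
\le\xi+\Big(1-\frac1E\Big)\frac\alpha\lambda.
\end{aligned}
$$
This is (5). If every input distribution is $\mu$, the left-hand side of (5) equals $\frac1E\sum_id(\hat s,s_i)\ge\varepsilon F(\hat s)$, which gives (6). ∎

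**Proof of Corollary 1.** For part 1, Theorem 1 shows that $\bar R(h)=0$ implies $F(h)=0$. Since $\mathcal H$ is finite, $\tau>0$. The target $s_1$ fits every domain, so almost surely neither $s_1$ nor $\hat s$ makes a mistake on the sample. A fixed $h\in\mathcal H$ with $F(h)=1$ makes no mistake with probability
$$\prod_i(1-R_i(h))^n\le e^{-nE\bar R(h)}\le e^{-nE\tau}\le\delta/|\mathcal H|.$$
By (4), $F$ takes only the values $0$ and $1$, so a union bound proves part 1.

For part 2, fix $h\in\mathcal H$ with $\bar R(h)>\bar R(s_1)+\xi$. Apply Lemma 2 to the $nE$ sample values of $\mathbf 1\{h(X)\ne Y\}-\mathbf 1\{s_1(X)\ne Y\}$. Their average has mean greater than $\xi$. Hence $h$ makes at most as many mistakes as $s_1$ with probability at most $e^{-nE\xi^2/2}=\delta/|\mathcal H|$. By a union bound, $\bar R(\hat s)\le\bar R(s_1)+\xi$ with probability at least $1-\delta$, and Theorem 2 applies. ∎

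**Proof of Lemma 1.** The density $r=dP/dQ$ is positive $P$-almost surely. By Jensen's inequality,
$$\mathbb E_Pg-KL(P;Q)=\mathbb E_P\log\frac{e^g}{r}\le\log\mathbb E_P\frac{e^g}{r}\le\log\mathbb E_Qe^g.\qquad∎$$

**Computational details for Example 1.** Fix $i\ne j$. By independence, $KL(P_i;P_j)$ is the sum of the divergences for the color and for $(z,Y)$.

The log-likelihood ratio of the color is $t$ at $i$, $-t$ at $j$, and zero elsewhere. Its mean under $P_i$ is $k(t)$. The function $k$ is continuous, vanishes at $0$ and tends to infinity, so it takes every nonnegative value.

In the clean family, $(z,Y)$ has the same law in all domains and contributes zero. In the noisy family, the conditional laws of $Y$ differ only when $z_i\ne z_j$, an event of probability $1/2$. On that event, their divergence is $\frac{1+m}2\lambda-\frac{1-m}2\lambda=m\lambda$. The contribution is therefore
$$\frac{m\lambda}2=\sum_{r\ge0}\frac{m^{2r+2}}{2r+1}\le\frac{m^2}{1-m^2}=\frac{2\beta m^2}{1-m^2}.$$
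Thus ZT's KL bound holds at $t=0$, and it holds with equality for a suitable $t$. ∎
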